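# A short proof of a saddle point criterion for dissipative zero-sum stochastic LQ games with Markov chains and fractional Brownian motion in infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Fan and Li characterize the open-loop saddle points of an infinite horizon zero-sum linear-quadratic game, with a Markov chain and additive fractional Brownian motion, by a stationarity condition on an adjoint equation. For bounded, random, dissipative coefficients and a convex–concave cost, we derive this criterion from Fubini's theorem and the Itô isometry, without any Itô formula. The non-Brownian noise in the adjoint equation must satisfy an orthogonality condition, and such an adjoint always exists. The original theorem is vacuous as printed, because its hypothesis $R>0$ contradicts another of its hypotheses. With $R>0$ deleted, we prove it for the original fractional adjoint equation (Wick–Skorohod integral, natural filtration), provided the state matrices $A,C$ do not depend on the fractional noise. An example shows that it fails without this proviso.

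**Key words.** Zero-sum game, open-loop saddle point, duality, regime switching, fractional noise.

## 1. Introduction

In a linear-quadratic (LQ) problem the cost is a quadratic function on a Hilbert space of controls, and the adjoint equation computes its gradient. For random coefficients this approach goes back to Bismut [3, 4]. Wei and Yu [15] developed the exponentially weighted infinite horizon setting used here.

For zero-sum games, the description of open-loop saddle points by stationarity and convexity–concavity appears in Mou and Yong [10] and Sun and Yong [13]. Wu, Li, Xiong and Zhang [16] treat regime switching in infinite horizon by reducing to two control problems and quoting a theorem for those. Tang, Li and Xiong [14] treat random coefficients in finite horizon, using the maximum principle for necessity and Itô's formula for sufficiency.

Fractional Brownian motion (fBm) complicates the adjoint equation. Linear backward stochastic differential equations (BSDEs) driven by it are in general not well posed [2]. Buckdahn and Jing [5], in a problem with both kinds of noise, use an adjoint equation containing a martingale orthogonal to the Brownian motion.

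Liu, Fan and Li [8] combine these features. Their main theorem on the game, [8, Theorem 6.1], says that a control is a saddle point exactly when a stationarity condition holds. Their argument uses an Itô formula for three noises, a decay lemma, and a variational computation for each player. This paper does the following.

- For bounded dissipative coefficients and an adjoint with orthogonal remainder, we obtain both implications, for both players, from one identity (Theorem 5.1). The whole proof consists of Lemmas 3.1, 3.2 and 4.1 and the expansion of a square. It needs no Itô formula, localization, maximum principle or BSDE theory. It also replaces the sign conditions of [8] by convexity–concavity, which is necessary.
- We determine what is true of the statement in [8]. As printed, it has inconsistent hypotheses. Without the hypothesis $R>0$, it holds in the natural filtration if $A,C$ do not depend on the fBm (Theorem 5.2), and it can fail otherwise (Example 5.3).
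- We show that the required adjoint always exists (Theorem 4.2). The general existence theorem [8, Theorem 5.4] for forward-backward systems (FBSDEs) is false (Example 5.4). We solve the FBSDE of the game under uniform convexity–concavity, for a deterministic, suitably integrable fractional coefficient (Corollary 5.5).

The scheme of duality followed by quadratic expansion is that of [4, 10, 13, 15], and we do not claim it as new. The simplification lies in the tools needed to carry it out.

Section 2 states the problem and the theorem of [8]. Sections 3 and 4 treat the forward and backward equations. Section 5 proves the criterion and gives the examples, and Section 6 sums up.

## 2. Preliminaries and notations

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions. It carries three independent processes: a $d$-dimensional $\mathbb F$-Brownian motion $W$, a finite-state $\mathbb F$-Markov chain $\alpha$ with compensated jump martingales $\mathcal M$, and an adapted fBm $B^H$ with $H\in(\frac12,1)$. We write $z\,dW=\sum_j z_j\,dW_j$.

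The players observe a subfiltration $\mathbb G\subset\mathbb F$, which satisfies the usual conditions and to which $W$ is adapted. The setting of [8] is $\mathbb G=\mathbb F$. We also use the augmented filtration $\mathbb G^0$ of $(W,\alpha)$. Fix $t_0\ge0$ and $K\in\mathbb R$.

- $L^{2,K}_{\mathbb F}$ is the Hilbert space of $\mathbb F$-progressive processes with inner product $\langle p,q\rangle_K=E\int_{t_0}^\infty e^{2Ks}\langle p,q\rangle\,ds$ and norm $\|\cdot\|_K$.
- $L^{2,\mathrm{loc}}_{\mathbb F}$ consists of the $\mathbb F$-progressive $p$ with $E\int_{t_0}^T|p|^2ds<\infty$ for all $T$.

The spaces for $\mathbb G$ are defined likewise. A control is a pair $u=(u_1,u_2)\in\mathcal U:=L^{2,K}_{\mathbb G}$ with values in $\mathbb R^m\times\mathbb R^m$. The $\mathbb R^n$-valued state and the cost are given by

$$dx=(Ax+Bu)\,ds+(Cx+Du)\,dW+\gamma\,dB^H,\qquad x(t_0)=x_{t_0}\in L^2(\mathcal F_{t_0}),\tag{2.1}$$

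$$J(u)=\tfrac12\big[\langle Qx,x\rangle_K+2\langle Sx,u\rangle_K+\langle Ru,u\rangle_K\big].\tag{2.2}$$

The matrices $B,D,S,R$ split into blocks according to the two players. Dependence on $\alpha$ is absorbed in the randomness of the coefficients.

**Assumption A.** (i) $A,B,C,D$ are bounded and $\mathbb G$-progressive. $Q,S,R$ are bounded and $\mathbb F$-progressive, and $Q,R$ are symmetric.

(ii) There is $\mu>0$ with $2KI+A+A^T+C^TC\le-2\mu I$.

The dissipativity condition (ii) follows from the standing conditions $A+A^T\le-2\kappa_xI$ and $K<\kappa_x-\frac12\|C\|_\infty^2$ of [8, Section 6].

A pair $(u,x)\in\mathcal U\times L^{2,K}_{\mathbb F}$ solving (2.1) is *admissible*. A control $u^*$ is a *saddle point* (an optimal control, in the language of [8]) if
$$J(u_1^*,u_2)\le J(u^*)\le J(u_1,u_2^*)\qquad\text{for all }u\in\mathcal U.$$

For $h\in L^{2,K}_{\mathbb F}$, consider the BSDE

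$$dy=-\big[(2KI+A^T)y+C^Tz+h\big]ds+z\,dW+dN,\qquad y,z\in L^{2,K}_{\mathbb F}.\tag{2.3}$$

It is read in integrated form. The remainder $N$ is adapted, with $N(t_0)=0$ and $N(T)\in L^2$ for all $T$. Since $y(T)\in L^2$ for almost every $T$, the equation gives $y(t_0)\in L^2$.

An *adjoint* of an admissible pair $(u^*,x^*)$ is a solution of (2.3) with $h=Qx^*+S^Tu^*$. Given an adjoint, put

$$\Lambda=B^Ty+D^Tz+Sx^*+Ru^*.\tag{2.4}$$

**The statement in [8].** Theorem 6.1 there assumes $R>0$ and

$$\begin{pmatrix}Q&S_1^T\\S_1&R_{11}\end{pmatrix}\ge0,\qquad\begin{pmatrix}Q&S_2^T\\S_2&R_{22}\end{pmatrix}\le0.\tag{2.5}$$

It also assumes that there is an adjoint with

$$dN=r\,dB^H+f\cdot d\mathcal M,\qquad r,f\in L^{2,K}_{\mathbb F}.\tag{2.6}$$

It concludes that $u^*$ is a saddle point if and only if $\Lambda=0$. (The term $Sx^*$ is misprinted there as $S^Tx^*$.)

Now $R>0$ gives $R_{22}>0$, whereas (2.5) gives $R_{22}\le0$. So the printed theorem is true, but vacuously. To obtain a statement with content, we never assume $R>0$.

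**The fractional integral.** Whenever (2.6) is used, $\mathbb F$ is the augmented natural filtration of $(W,\alpha,B^H)$, $\mathcal F=\mathcal F_\infty$, and $f$ is taken predictable. The integral of $r$ is the Wick–Skorohod integral of [6], whose calculus is the one used in [8].

Let $\mathcal H\subset L^2$ be the closed linear span of the values of $B^H$. As in the $S$-transform approach [1], the integral is the square-integrable variable determined by

$$E\Big[Xe^{i\eta}\int_s^Tr\,dB^H\Big]=i\int_s^TE\big[Xe^{i\eta}r(t)\big]\,d_tE[\eta B^H(t)],\qquad X\in L^2(\mathcal G^0_\infty),\ \eta\in\mathcal H.\tag{2.7}$$

**Definition 2.1.** The remainder $N$ is *orthogonal* if, for all $t_0\le s\le T$ and $b\in L^{2,\mathrm{loc}}_{\mathbb G}$,

$$E[N(T)-N(s)\mid\mathcal G_s]=0,\qquad E\Big\langle N(T),\int_{t_0}^Tb\,dW\Big\rangle=0.\tag{2.8}$$

*Remark.* For every $\mathbb G$, an $\mathbb F$-martingale remainder that is strongly orthogonal to $W$ (its predictable brackets with $W$ vanish) satisfies (2.8). An example is $\int f\cdot d\mathcal M$. For $\mathbb G=\mathbb G^0$ the whole of (2.6) is orthogonal, by (2.7) with $\eta=0$.

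## 3. Infinite horizon SDE

This section and the next involve no coefficients other than $A$ and $C$. The first lemma is the expected value of the integration by parts formula, as in [3]. We prove it directly, so $N$ need not be a semimartingale.

**Lemma 3.1.** *Let $a,b\in L^{2,\mathrm{loc}}_{\mathbb G}$ and $g,z\in L^{2,\mathrm{loc}}_{\mathbb F}$, and let $N$ be orthogonal. Suppose that*
$$d\xi=a\,ds+b\,dW,\quad\xi(t_0)=0,\qquad dy=g\,ds+z\,dW+dN,\quad y(t_0)\in L^2(\mathcal F_{t_0}).$$
*Then, for every $T\ge t_0$,*
$$E\langle\xi(T),y(T)\rangle=\int_{t_0}^TE\big[\langle a,y\rangle+\langle b,z\rangle+\langle\xi,g\rangle\big]ds.$$

*Proof.* For almost every $s\le T$ we have $a(s)\in L^2(\mathcal G_s)$. So $a(s)$ is orthogonal to $\int_s^Tz\,dW$ and to $N(T)-N(s)$, and
$$E\langle a(s),y(T)\rangle=E\langle a(s),y(s)\rangle+\int_s^TE\langle a(s),g(t)\rangle\,dt.$$
The process $w=\int_{t_0}^{\cdot}b\,dW$ is an $\mathbb F$-martingale starting at $0$. The Itô isometry and (2.8) therefore give
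$$E\langle w(T),y(T)\rangle=\int_{t_0}^TE\big[\langle w,g\rangle+\langle b,z\rangle\big]dt.$$
Integrate the first identity over $s\in[t_0,T]$ and add the second. By Fubini's theorem, the terms containing $g$ sum to $\int_{t_0}^TE\langle\xi,g\rangle\,dt$. ∎

For $a,b\in L^{2,K}_{\mathbb G}$, let $\xi[a,b]$ solve

$$d\xi=(A\xi+a)\,ds+(C\xi+b)\,dW,\qquad\xi(t_0)=0.\tag{3.1}$$

This is an Itô equation with uniformly Lipschitz coefficients and square-integrable data on bounded intervals. It therefore has a unique continuous solution, which lies in $L^{2,\mathrm{loc}}_{\mathbb G}$ [17, Chapter 1].

**Lemma 3.2.** *Under Assumption A, the linear map $(a,b)\mapsto\xi[a,b]$ is bounded in the norm $\|\cdot\|_K$.*

*Proof.* Put $\psi(t)=e^{2Kt}E|\xi(t)|^2$. By Lemma 3.1 with $y=\xi$ and $N=0$, the function $\psi$ is locally absolutely continuous, and
$$\begin{aligned}\psi'&=e^{2Kt}E\big[\langle(2KI+A+A^T+C^TC)\xi,\xi\rangle+2\langle\xi,a+C^Tb\rangle+|b|^2\big]\\&\le-\mu\psi+e^{2Kt}E\big[\mu^{-1}|a+C^Tb|^2+|b|^2\big].\end{aligned}$$
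Integrate over $[t_0,T]$, use $\psi(t_0)=0\le\psi(T)$, and let $T\to\infty$. This gives $\mu\|\xi\|_K^2\le\mu^{-1}\|a+C^Tb\|_K^2+\|b\|_K^2$. ∎

## 4. Infinite horizon BSDE

**Lemma 4.1.** *Let Assumption A hold, and let $(y,z,N)$ solve (2.3) with $N$ orthogonal. Then*

$$\langle\xi[a,b],h\rangle_K=\langle a,y\rangle_K+\langle b,z\rangle_K\qquad\text{for all }a,b\in L^{2,K}_{\mathbb G}.\tag{4.1}$$

*Proof.* Put $\xi=\xi[a,b]$ and $\psi(t)=e^{2Kt}E\langle\xi(t),y(t)\rangle$. Differentiate using Lemma 3.1. The terms in $K$, $A$ and $C$ cancel, leaving
$$\psi'=e^{2Kt}E\big[\langle a,y\rangle+\langle b,z\rangle-\langle\xi,h\rangle\big].$$
By Lemma 3.2 and the Cauchy–Schwarz inequality, both $\psi'$ and $\psi$ are integrable on $[t_0,\infty)$. So $\psi$ has a limit at infinity, and the limit is $0$. Since $\psi(t_0)=0$, we get $\int_{t_0}^\infty\psi'=0$, which is (4.1). ∎

The next result is not used in the proof of the criterion, where an adjoint is given, as in [8]. It shows that requiring an orthogonal remainder excludes no game. The argument is the transposition method of Lü and Zhang [9].

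**Theorem 4.2.** *Under Assumption A, for each $h\in L^{2,K}_{\mathbb F}$, equation (2.3) has exactly one solution in which $N$ is a càdlàg $\mathbb F$-martingale strongly orthogonal to $W$.*

*Proof.* We may take $\mathbb G=\mathbb F$. Then (4.1) determines $(y,z)$ almost everywhere, and (2.3) determines $N$ by right continuity. This proves uniqueness.

By Lemma 3.2 and the Riesz theorem, there are $y,z\in L^{2,K}_{\mathbb F}$ satisfying (4.1). Put $\tilde h=h+A^Ty+C^Tz+(K+1)y$. Given $a,b\in L^{2,K}_{\mathbb F}$, let
$$d\xi=\big(a-(K+1)\xi\big)ds+b\,dW,\qquad\xi(t_0)=0.$$
Lemma 3.2, with $(-(K+1)I,0)$ in place of $(A,C)$, gives $\xi\in L^{2,K}_{\mathbb F}$. Also $\xi=\xi[a-(K+1)\xi-A\xi,\ b-C\xi]$, so (4.1) becomes

$$\langle\xi,\tilde h\rangle_K=\langle a,y\rangle_K+\langle b,z\rangle_K.\tag{4.2}$$

Below we take $a,b$ vanishing after a finite time. With $b=0$, (4.2) and Fubini's theorem show that $y$ agrees almost everywhere with the càdlàg process
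$$E\Big[\int_t^\infty e^{(K-1)(s-t)}\tilde h(s)\,ds\ \Big|\ \mathcal F_t\Big].$$
Choose this version of $y$. Then $dy=[(1-K)y-\tilde h]\,dt+e^{(1-K)t}dL$, where $L$ is the martingale closed by $\int_{t_0}^\infty e^{(K-1)s}\tilde h\,ds\in L^2$. The drift is that of (2.3).

By the Kunita–Watanabe decomposition [7], $e^{(1-K)t}dL=Z\,dW+dN$, where $Z\in L^{2,\mathrm{loc}}_{\mathbb F}$ and $N$ is a martingale, square-integrable on bounded intervals and strongly orthogonal to $W$. It remains to show $Z=z$. For $a=0$, Lemma 3.1 gives
$$\big(e^{2Kt}E\langle\xi,y\rangle\big)'=e^{2Kt}E\big[\langle b,Z\rangle-\langle\xi,\tilde h\rangle\big].$$
Integrating as in Lemma 4.1 yields $\langle\xi,\tilde h\rangle_K=\langle b,Z\rangle_K$. Comparison with (4.2) gives $Z=z$. ∎

## 5. Stochastic LQ problems with random coefficients

For $v\in\mathcal U$, let $J_0(v)$ be the right side of (2.2) evaluated at $(x,u)=(\xi[Bv,Dv],v)$.

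**Theorem 5.1.** *Let Assumption A hold. Let $(u^*,x^*)$ be admissible, and let $(y,z,N)$ be an adjoint with $N$ orthogonal. Then $u^*$ is a saddle point if and only if*

*(a) $J_0(v_1,0)\ge0\ge J_0(0,v_2)$ for all $v\in\mathcal U$, and*

*(b) $\langle\Lambda,v\rangle_K=0$ for all $v\in\mathcal U$.*

*In particular, if $\mathbb G=\mathbb F$ and (2.5) holds, then $u^*$ is a saddle point if and only if $\Lambda=0$ almost everywhere.*

*Proof.* Let $v\in\mathcal U$ and $\xi=\xi[Bv,Dv]$. The fractional term in (2.1) is the same for all controls. So the state of $u^*+v$ is $x^*+\xi$, which lies in $L^{2,K}_{\mathbb F}$ by Lemma 3.2. Expanding (2.2) gives
$$J(u^*+v)-J(u^*)=\langle\xi,Qx^*+S^Tu^*\rangle_K+\langle v,Sx^*+Ru^*\rangle_K+J_0(v).$$
By Lemma 4.1, the first term on the right equals $\langle v,B^Ty+D^Tz\rangle_K$. Hence

$$J(u^*+\varepsilon v)-J(u^*)=\varepsilon\langle\Lambda,v\rangle_K+\varepsilon^2J_0(v),\qquad\varepsilon\in\mathbb R.\tag{5.1}$$

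By definition, $u^*$ is a saddle point exactly when (5.1) is nonnegative for all $v=(v_1,0)$ and nonpositive for all $v=(0,v_2)$. A polynomial $p\varepsilon+q\varepsilon^2$ is nonnegative on $\mathbb R$ exactly when $p=0$ and $q\ge0$. This proves the equivalence.

The integrands of $J_0(v_1,0)$ and $J_0(0,v_2)$ are quadratic forms in the two matrices of (2.5), so (2.5) implies (a). If $\mathbb G=\mathbb F$, we may take $v=\Lambda$ in (b). ∎

*Remark.* For general $\mathbb G$, (b) says that $E[\Lambda(s)\mid\mathcal G_s]=0$ for almost every $s$. With $\mathbb G=\mathbb G^0$, the theorem applies to every adjoint of the form (2.6).

### 5.1. The fractional term in the adjoint equation

If the players observe $B^H$, then (2.6) need not be orthogonal, because future increments of $B^H$ are correlated with its past. The proof in [8] passes over this point when it takes expectations. The next theorem and example settle the matter under (2.5).

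The proof tests the equation against exponentials that are uncorrelated with future increments. This idea underlies the quasi-conditional expectation; see [2].

**Theorem 5.2.** *Let $\mathbb G=\mathbb F$ be the augmented natural filtration of $(W,\alpha,B^H)$. Let Assumption A and (2.5) hold, and let $A,C$ be $\mathbb G^0$-progressive. Let $(u^*,x^*)$ be admissible, with an adjoint of the form (2.6). Then $u^*$ is a saddle point if and only if $\Lambda=0$ almost everywhere.*

*Proof.* The inequalities (2.5) force $Q=0$ and then $S=0$. Thus $h=0$, and $(0,0,0)$ is an adjoint with orthogonal remainder. By Theorem 5.1 it suffices to show that the given adjoint has $Y:=(y,z)=0$.

Let $\mathcal H_{\le s}$ and $\mathcal H_{\ge t}$ be the closed spans of the increments of $B^H$ in $[0,s]$ and in $[t,\infty)$. Fix $t>t_0$ and $\eta\in\mathcal H$ with $\eta\perp\mathcal H_{\ge t}$. Enlarge $\mathbb F$ by the whole path of $B^H$. By independence, $W$ remains a Brownian motion and $\mathcal M$ a martingale.

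In the enlarged filtration, $e^{i\eta}Y$ solves (2.3) on $[t,\infty)$ with $h=0$. Its remainder is orthogonal relative to $\mathbb G^0$ by (2.7), since $E[\eta B^H(\cdot)]$ is constant on $[t,\infty)$. Lemma 4.1, applied to real and imaginary parts, gives

$$E[e^{i\eta}Y(s)\mid\mathcal G_s^0]=0\tag{5.2}$$

for almost every $s>t$. By separability, for almost every $s$, (5.2) holds for all $\eta$ in the linear space $V_s=\bigcup_{t_0<t<s}\mathcal H_{\ge t}^\perp$. Fix such an $s$.

Let $\pi$ be the orthogonal projection onto $\mathcal H_{\le s}$. The Gaussian variable $\eta-\pi\eta$ is independent of $\mathcal F_s$, so (5.2) also holds with $\pi\eta$ in place of $\eta$.

We claim that $\pi V_s$ is dense in $\mathcal H_{\le s}$. For step functions $p$ we have the spectral formula [11]
$$E\Big|\int p\,dB^H\Big|^2=c_H\int_{\mathbb R}|\hat p(\lambda)|^2|\lambda|^{1-2H}d\lambda,\qquad c_H>0.$$
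It embeds $\mathcal H$ continuously in the tempered distributions. An element $p\in\mathcal H_{\le s}$ orthogonal to $\pi V_s$ lies in $\mathcal H_{\ge t}$ for all $t\in(t_0,s)$, so it is supported at $\{s\}$. Then $|\hat p|$ is the modulus of a polynomial. Since $H<1$, the integral is finite only if $p=0$. This proves the claim.

Hence (5.2) holds for all $\eta\in\mathcal H_{\le s}$. The products $Xe^{i\eta}$ with $X\in L^2(\mathcal G_s^0)$ and $\eta\in\mathcal H_{\le s}$ are total in $L^2(\mathcal F_s)$, so $Y(s)=0$. ∎

**Example 5.3.** Theorem 5.2 fails if $A$ may depend on $B^H$. Take $t_0=0$, $K=-\frac12$ and $n=m=2$, and identify $\mathbb R^2$ with $\mathbb C$. Let $B_1=I$ and $R=\operatorname{diag}(I,-I)$, and let $B_2,C,D,Q,S,\gamma,x_0$ vanish.

Let $A$ be multiplication by $i\beta(s)$, with $\beta$ real, bounded and progressive. Then $A^T=-A$, so Assumption A and (2.5) hold, as do the standing conditions of [8] with $\kappa_x=0$. With $z=f=0$, the adjoint equation is

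$$dy=(1+i\beta)y\,ds+r\,dB^H.\tag{5.3}$$

We construct $\beta$ together with a nonzero bounded solution. Put
$$\rho=E\big[(B^H(4)-B^H(3))B^H(2)\big]>0,\qquad\lambda=3/\rho.$$
On $[0,2)$ take $\beta=r=0$ and $y=e^s$. For $k=1,2,\dots$ continue in two steps, each of which keeps $|y|$ deterministic.

- On $[2k,2k+1)$ take $r=0$. Let $\beta\in[0,2\pi)$ be the $\mathcal F_{2k}$-measurable angle for which $y(2k+1)=e^{1+i\beta}y(2k)$ has argument $-\lambda B^H(2k)$ modulo $2\pi$.
- On $[2k+1,2k+2)$ take $\beta=0$, $r=iy$ and
$$y(s)=c_k\exp\big(s+i\eta_s+\tfrac12E\eta_s^2\big),\qquad\eta_s=B^H(s)-B^H(2k+1)-\lambda B^H(2k),$$
where the constant $c_k>0$ makes $y$ continuous.

In the second step, $E[Xe^{i\eta}y(s)]$ is a constant multiple of $\exp(s-E[\eta\eta_s])$. Differentiating in $s$ and comparing with (2.7) verifies (5.3).

Increments of $B^H$ are stationary and positively correlated. So $E\eta_s^2-E\eta_{2k+1}^2$ is at most $1$ throughout the second step, and at most $1-2\lambda\rho=-5$ at its end. Therefore $|y|\le e^{5/2}|y(2k)|$ on $[2k,2k+2]$, and $|y(2k+2)|\le e^{-1/2}|y(2k)|$. Thus $y$ and $r$ are bounded and lie in $L^{2,K}_{\mathbb F}$.

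The cost is $\frac12(\|u_1\|_K^2-\|u_2\|_K^2)$, whose only saddle point is $0$. But $\Lambda=(y+u_1^*,-u_2^*)$ vanishes only at $u^*=(-y,0)\ne0$. Both implications fail.

### 5.2. Infinite horizon FBSDE

Theorem 5.4 of [8] asserts that a coupled system with Lipschitz coefficients and square-integrable data is solvable when each drift is monotone in its own variable. We have not used this assertion, and it is false.

**Example 5.4.** For $t_0=0$ and $n=1$, consider
$$dx=-x\,ds,\qquad dy=(y-2x)\,ds+z\,dW+r\,dB^H+f\cdot d\mathcal M,\qquad x(0)=y(0)+1.$$
Assumption C of [8] holds with $\kappa_x=1$, $\kappa_y=-1$ and any $K\in(-1,1)$. The stochastic integrals are centered, so $\phi=E[y-x]$ satisfies $\phi'=\phi$ and $\phi(0)=-1$. Thus $\phi(s)=-e^s$, and no solution lies in $L^{2,K}_{\mathbb F}$.

The system belonging to the game is solvable under the uniform convexity–concavity condition of Sun [12]. The sign change in the following proof is also used in [14].

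**Corollary 5.5.** *Let Assumption A hold with $\mathbb G=\mathbb F$. Let $\gamma$ be bounded and deterministic, with $\|\gamma\|_K<\infty$. Suppose that for some $\delta>0$,*
$$J_0(v_1,0)\ge\delta\|v_1\|_K^2,\qquad J_0(0,v_2)\le-\delta\|v_2\|_K^2\qquad(v\in\mathcal U).$$
*Then there is a unique saddle point. The system formed by (2.1), the adjoint equation and $\Lambda=0$ has a unique solution with $(u^*,x^*)$ admissible and $N$ as in Theorem 4.2.*

*Proof.* We first check that every control gives an admissible pair. Let $d\zeta=-(K+1)\zeta\,ds+\gamma\,dB^H$ with $\zeta(t_0)=x_{t_0}$, so that
$$e^{Kt}\zeta(t)=e^{-(t-t_0)}e^{Kt_0}x_{t_0}+\int_{t_0}^te^{-(t-s)}e^{Ks}\gamma(s)\,dB^H(s).$$
The covariance kernel of $dB^H$ is $H(2H-1)|s-s'|^{2H-2}$, and $\int_{-\infty}^te^{-(t-s')}|s-s'|^{2H-2}ds'$ is bounded in $(s,t)$. By the inequality $2pq\le p^2+q^2$, the stochastic integral has second moment at most $c\int_{t_0}^te^{-(t-s)}e^{2Ks}|\gamma(s)|^2ds$. Hence $\zeta\in L^{2,K}_{\mathbb F}$. By Lemma 3.2, so is the state
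$$x=\zeta+\xi\big[A\zeta+(K+1)\zeta+Bu,\ C\zeta+Du\big].$$

Thus $J(u)=J(0)+\ell(u)+\frac12q(u,u)$, where $\ell$ is bounded and linear, and $q$ is the bounded symmetric bilinear form with $q(v,v)=2J_0(v)$. By Theorem 5.1 and (5.1), the saddle points are the solutions of $q(u,\cdot)=-\ell$.

Put $\bar v=(v_1,-v_2)$. The mixed terms cancel in
$$q(v,\bar v)=2J_0(v_1,0)-2J_0(0,v_2)\ge2\delta\|v\|_K^2.$$
The Lax–Milgram theorem, applied to the coercive form $(u,v)\mapsto q(u,\bar v)$, gives exactly one solution $u^*$. Theorems 4.2 and 5.1 now give the assertion about the system. ∎

*Remark.* By Lemma 3.2, the condition on $J_0$ holds for arbitrary bounded $Q,S$ once $R_{11}\ge cI$ and $R_{22}\le-cI$ with $c$ large. So Theorem 5.1 covers games whose cost depends on the state, all of which (2.5) excludes.

## 6. Conclusion

Additive fractional noise cancels from the difference of two states, and the Markov chain enters the state equation only through its coefficients. For bounded dissipative coefficients and an adjoint with orthogonal remainder, the saddle point criterion therefore reduces to the identity (5.1), which rests on Fubini's theorem and the Itô isometry. Such an adjoint always exists. Under (2.5) and in the natural filtration, the fractional adjoint of [8] gives the same criterion when $A,C$ do not depend on $B^H$, and it can give a wrong one otherwise.

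## References

[1] C. Bender, *An S-transform approach to integration with respect to a fractional Brownian motion*, Bernoulli, 9 (2003), pp. 955–983.

[2] C. Bender and L. Viitasaari, *A general non-existence result for linear BSDEs driven by Gaussian processes*, arXiv:1509.02257.

[3] J.-M. Bismut, *Conjugate convex functions in optimal stochastic control*, J. Math. Anal. Appl., 44 (1973), pp. 384–404.

[4] J.-M. Bismut, *Linear quadratic optimal stochastic control with random coefficients*, SIAM J. Control Optim., 14 (1976), pp. 419–444.

[5] R. Buckdahn and S. Jing, *Peng's maximum principle for a stochastic control problem driven by a fractional and a standard Brownian motion*, arXiv:1605.01666.

[6] T. E. Duncan, Y. Hu, and B. Pasik-Duncan, *Stochastic calculus for fractional Brownian motion I. Theory*, SIAM J. Control Optim., 38 (2000), pp. 582–612.

[7] H. Kunita and S. Watanabe, *On square integrable martingales*, Nagoya Math. J., 30 (1967), pp. 209–245.

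[8] C. Liu, H. Fan, and Y. Li, *Two-person zero-sum stochastic linear quadratic control problems with Markov chains and fractional Brownian motion in infinite horizon*, arXiv:2412.16538, December 2024.

[9] Q. Lü and X. Zhang, *Well-posedness of backward stochastic differential equations with general filtration*, J. Differential Equations, 254 (2013), pp. 3200–3227.

[10] L. Mou and J. Yong, *Two-person zero-sum linear quadratic stochastic differential games by a Hilbert space method*, J. Ind. Manag. Optim., 2 (2006), pp. 95–117.

[11] V. Pipiras and M. S. Taqqu, *Integration questions related to fractional Brownian motion*, Probab. Theory Related Fields, 118 (2000), pp. 251–291.

[12] J. Sun, *Two-person zero-sum stochastic linear-quadratic differential games*, SIAM J. Control Optim., 59 (2021), pp. 1804–1829.

[13] J. Sun and J. Yong, *Linear quadratic stochastic differential games: Open-loop and closed-loop saddle points*, SIAM J. Control Optim., 52 (2014), pp. 4082–4121.

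[14] Y. Tang, X. Li, and J. Xiong, *Constrained zero-sum stochastic linear-quadratic differential game for jump-diffusion systems with random coefficients*, arXiv:2603.07428.

[15] Q. Wei and Z. Yu, *Infinite horizon forward-backward SDEs and open-loop optimal controls for stochastic linear-quadratic problems with random coefficients*, SIAM J. Control Optim., 59 (2021), pp. 2594–2623.

[16] F. Wu, X. Li, J. Xiong, and X. Zhang, *Stochastic linear-quadratic differential game with Markovian jumps in an infinite horizon*, arXiv:2408.12818.

[17] J. Yong and X. Y. Zhou, *Stochastic Controls: Hamiltonian Systems and HJB Equations*, Springer, New York, 1999.
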